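# $B$-tests at Fixed Alternatives: Block Size, Kernel Choice, and Minimax Type II Error

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the Type II error $\beta_n$ of a block maximum mean discrepancy (MMD) test depends on its block size and kernel. The level is fixed, the kernel is bounded and characteristic, and the alternative is fixed with a bounded log-likelihood ratio. We study the *deficiency* $\log\beta_n+nD$, where $D$ is the best possible error exponent.

For the $B$-test studentized by the sample variance of its blocks, at levels below $\Phi(-1)\approx0.159$, we find the deficiency to leading order. It is asymptotically minimized by a block size $c\sqrt n$ with an explicit $c$.

When the log-likelihood ratio lies in the reproducing kernel Hilbert space (RKHS), this minimum has order $n^{3/4}$, and larger blocks do worse. Clipping the block statistics gives order $n^{2/3}$, which is optimal in a broad class of studentized block tests. The quadratic time test with a randomization threshold has order $n^{1/2}$, with a constant that ranks kernels. This constant is minimax among all tests over an RKHS ball of log-likelihood ratios. No test, even one that learns its kernel, can lower it at one such alternative without raising it at another.

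## 1 Introduction

Suppose we observe $n$ independent draws from $P$ and $n$ from $Q$, and must decide between $\mathcal H_0:P=Q$ and $\mathcal H_A:P\ne Q$ at level $\alpha$. The MMD test [1] compares the samples in an RKHS, using a U-statistic that costs $O(n^2)$. The $B$-test of Zaremba, Gretton and Blaschko [2] averages this statistic over $m=n/B$ blocks of size $B$, and takes its threshold from the normal table.

Two design questions are left open in [2]. The first is the block size: $B=\sqrt n$ is proposed as a heuristic, while the normal approximation suggests that power always grows with $B$. The second is the kernel. Following [3], the aim is Hodges–Lehmann efficiency, meaning a small Type II error at a fixed alternative and level, and kernel choice for the U-statistic is stated as an open problem.

Later work has mostly considered alternatives that become harder as $n$ grows. There, larger blocks give more power [4, 5], and suitable kernel tests attain minimax separation rates [6, 7]. Sharp constants for quadratic tests in Gaussian white noise go back to Ermakov [8]. In practice, kernels are often chosen by maximizing a normal approximation to the power [9, 10].

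At a fixed alternative, however, the Type II error $\beta_n$ is exponentially small, and the normal approximation does not describe it. Zhu et al. [11] showed that the best exponent is
$$D=-2\log\int\sqrt{dP\,dQ},$$
and that quadratic time MMD tests attain it for a wide class of kernels. The exponent therefore cannot rank those kernels.

The closest earlier work is by Harsha, Ravi and Koch [12], who found the next term for tests based on invariant divergences on finite alphabets. They leave open non-invariant divergences, of which the MMD is one, and infinite alphabets. They do not consider block tests.

We study the *deficiency*
$$\operatorname{def}_n=\log\beta_n+nD .$$
Let $f=\frac12\log(dP/dQ)$. For a bounded characteristic kernel whose RKHS contains $f$ up to an additive constant, our results are as follows.

| Test | Block size | Deficiency | Optimal among |
|---|---|---|---|
| Studentized $B$-test | $\sqrt{\tau n/(\kappa M)}$ | $\sim\Vert f\Vert_*(4\tau\kappa M)^{1/4}n^{3/4}$ | all block sizes |
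| Clipped studentized $B$-test | $n^{2/3}$ | order $n^{2/3}$ | the studentized block tests of Theorem 2.4, in order |
| U-statistic with randomization threshold | $n$ | $\sim\Vert f\Vert_*\sqrt{q_1n}$ | all tests, in the minimax sense |

Here $\|f\|_*$ is the RKHS norm modulo constants, $\tau$ and $M$ are the mean and maximum squared distance between features, $q_1$ is a null quantile, and $\kappa$ depends only on $\alpha$. The first two rows require $\alpha<\Phi(-1)$. The block size in the first row remains asymptotically optimal for every bounded $f$, whether or not it lies in the RKHS.

The optimum at $\sqrt n$ comes from two ways of missing a true difference. Small blocks can each hide a mean of size $B^{-1/2}$. With few blocks, one or two extreme blocks can inflate the variance estimate enough to hide a mean of size $m^{-1/2}$ in all the others.

Our tools are classical. We use exponential tilting, as in Strassen's analysis of simple hypotheses [13]. The effect of a dominant observation on Student's statistic is familiar from [14]. The lower bound for all tests is in the spirit of Birnbaum's theory of convex acceptance regions [15].

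## 2 Theory

We first define the tests and establish two change of measure estimates. We then analyze studentized block tests, followed by tests with a randomization threshold, which we compare with all possible tests. Finite sample bounds come last. The letters $c,C$ denote positive constants that do not depend on $n$ or $B$.

### 2.1 Definition of the tests and their deficiency

Let $k$ be a bounded measurable kernel with separable RKHS $H$. Unless stated otherwise, $k$ is characteristic, meaning that $P\mapsto\int k(x,\cdot)\,dP(x)$ is injective. Pair the observations and put
$$\xi_i=k(x_i,\cdot)-k(y_i,\cdot).$$

Let $n=mB$ with $B\ge2$. Write $\bar\xi_b$ and $\hat\tau_b$ for the averages of $\xi_i$ and $\|\xi_i\|^2$ in block $b$, and $\bar\xi$ and $\hat\tau$ for the overall averages. With $u_b=\|\bar\xi_b\|^2$, the block MMD is
$$\eta_b=\frac1{B(B-1)}\sum_{i\ne l\text{ in block }b}\langle\xi_i,\xi_l\rangle=\frac B{B-1}\Big(u_b-\frac{\hat\tau_b}B\Big).\tag{1}$$

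We consider two thresholds.

**The studentized $B$-test.** Let $m\ge2$ and assume $z=\Phi^{-1}(1-\alpha)>1$. The test accepts when the $t$-statistic of the $\eta_b$ is at most $z$, that is,
$$\sum_b\eta_b\le z_m\Big(\sum_b(\eta_b-\bar\eta)^2\Big)^{1/2},\qquad z_m=z\sqrt{\frac m{m-1}}.\tag{2}$$
We set
$$\kappa=\max_{j=1,2,\dots}(z\sqrt j-j)>0.$$

**The swap $B$-test.** Let $m\ge1$ and $0<\alpha<1$. For $\sigma\in\{\pm1\}^n$, define
$$T(\sigma)=\frac1B\sum_b\Big\|\sum_{i\text{ in block }b}\sigma_i\xi_i\Big\|^2.$$
Let $t$ be the exact $(1-\alpha)$-quantile of $T(\sigma)$ for uniform $\sigma$, given the data. The test accepts when $T(\mathbf 1)\le t$. This calibrates $\bar\eta$ by random swaps within pairs, so the level is at most $\alpha$ for every $n$. The case $m=1$ is the quadratic time test.

**Alternatives.** Every pair with a bounded log-likelihood ratio can be written as
$$dP\propto e^f\,dR,\qquad dQ\propto e^{-f}\,dR,$$
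with $f$ bounded and $dR\propto\sqrt{dP\,dQ}$. We fix such a pair with $P\neq Q$, and write $\Pr$ for probability under it.

Put $\nu=R\otimes R$. For a bounded function $g$, let
$$\tilde g(x,y)=g(x)-g(y),\qquad S(g)=\sum_i\tilde g(x_i,y_i),\qquad \Lambda(g)=\log E_\nu e^{\tilde g}.$$
By Jensen's inequality $\Lambda(g)\ge0$, with equality exactly when $g$ is $R$-a.s. constant. Also $D=\Lambda(f)$ and $d(P\otimes Q)/d\nu=e^{\tilde f-D}$. Any test with acceptance event $A$ therefore satisfies
$$e^{\operatorname{def}_n}=E_\nu\big[1_Ae^{S(f)}\big],\tag{3}$$
where the pairs are now independent with law $\nu$.

Define
$$\tau=E_\nu\|\xi\|^2,\qquad M=\operatorname{ess\,sup}_\nu\|\xi\|^2,$$
$$\|f\|_*=\inf\{\|g\|:g\in H,\ f-g\text{ is }R\text{-a.s. constant}\},$$
with $\inf\emptyset=\infty$. We have $0<\tau\le M<\infty$. To cover the case $\|f\|_*=\infty$, we use
$$\Delta(r)=\inf_{g\in H}\big\{r\|g\|+\Lambda(f-g)\big\},\qquad r>0.\tag{4}$$

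Finally, let $G,G_1,G_2,\dots$ be independent centered Gaussian elements of $H$ with the covariance of $\xi$ under $\nu$. Their support $H_0$ is the orthogonal complement of the $R$-a.s. constant functions in $H$. Let $q_m$ be the $(1-\alpha)$-quantile of $\sum_{b\le m}\|G_b\|^2$. This weighted chi-square variable has a continuous, strictly increasing distribution function on $[0,\infty)$, and $q_m/m\to\tau$.

### 2.2 Change of measure

**Lemma 2.1.** *The infimum in (4) is attained at some $g_r$. Let $W_r$ be the law of a pair with density proportional to $e^{\tilde f-\tilde g_r}$ with respect to $\nu$, and put $\mu_r=E_{W_r}\xi$.*

1. *We have $\|\mu_r\|\le r$ and $\langle g_r,\mu_r\rangle=r\|g_r\|$. For any event $E$ concerning $N$ pairs with mean $\bar\xi$,*
$$\Pr(\|\bar\xi\|\le r,\ E)\le e^{-ND+N\Delta(r)}\,W_r^N(E).\tag{5}$$
2. *The function $\Delta$ is positive and nondecreasing. The ratio $\Delta(r)/r$ is nonincreasing, and tends to $\|f\|_*$ as $r\downarrow0$.*
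3. *As $r\downarrow0$, $\Delta(r)\to0$ and $W_r\to\nu$ in total variation.*

*Proof.* For $g\in H$ we have $\tilde g=\langle g,\xi\rangle$. The objective in (4) is convex, continuous and coercive, so it has a minimizer. The gradient of $g\mapsto\Lambda(f-g)$ at $g_r$ is $-\mu_r$, and the optimality condition gives the two claims about $\mu_r$. Moreover,
$$\frac{d(P\otimes Q)^N}{dW_r^N}=\exp N\big\{\langle g_r,\bar\xi\rangle+\Lambda(f-g_r)-D\big\},\tag{6}$$
which proves (5).

In part 2, both monotonicity claims follow from (4). If $\Delta(r)=0$, then $g_r=0$ and $\Lambda(f)=0$, contrary to $P\ne Q$. Let $\ell=\lim_{r\downarrow0}\Delta(r)/r$. Clearly $\ell\le\|f\|_*$. If $\ell<\infty$, then $\|g_r\|\le\ell$ and $\Lambda(f-g_r)\le\ell r$. By weak lower semicontinuity, a weak limit point $g$ has $\|g\|\le\ell$ and $\Lambda(f-g)=0$. Hence $\|f\|_*\le\ell$.

For part 3, the definition of $W_r$ and part 1 give
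$$\operatorname{KL}(W_r\|\nu)+\Delta(r)=E_{W_r}\tilde f\le2\|f\|_\infty .$$
The densities of the $W_r$ are thus uniformly integrable, and so relatively weakly sequentially compact in $L^1(\nu)$. Any limit $W$ as $r\downarrow0$ has $E_W\xi=0$. Since $k$ is characteristic, the marginals of $W$ agree, and $E_W\tilde f=0$. Thus $E_{W_r}\tilde f\to0$, and both nonnegative terms on the left tend to zero. Pinsker's inequality finishes the proof. ∎

Fix $\delta>0$ and a finite set $\Psi$ of bounded functions of a pair. Call a group of pairs *typical* if its average of each $\psi\in\Psi$ is within $\delta$ of $E_\nu\psi$.

By part 3 and Hoeffding's inequality, $N$ pairs are atypical with $W_r$-probability at most $Ce^{-cN}$ when $r$ is small. So if $r_n\to0$, then for any specified group containing at least a fixed fraction of the sample, (5) gives
$$\Pr(\|\bar\xi\|\le r_n,\ \text{the group is atypical})=o(e^{-nD}).\tag{7}$$

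The next lemma shows that (5) is nearly attained within a single block.

**Lemma 2.2.** *Let $B\to\infty$ and $\rho\to0$ with $\rho\ge c/\sqrt B$. Fix $\Psi$, $\delta$ and $0<\varepsilon<1/3$. Call a block* good *if it is typical and $\|\bar\xi_b\|\le(1-\varepsilon/2)\rho$. Then eventually*
$$\Pr(\text{the block is good})\ge\exp\{-BD+(1-3\varepsilon)B\Delta(\rho)\}.$$

*Proof.* Put $r=(1-\varepsilon)\rho$. Let $E$ be the event that the block is typical and $\|\bar\xi_b-\mu_r\|\le\varepsilon\rho/2$. On $E$ the block is good.

Couple each pair from $W_r$ maximally with a pair from $\nu$, whose feature difference we call $\xi_i'$. Then
$$E\Big\|B^{-1/2}\sum_i(\xi_i-\mu_r-\xi_i')\Big\|^2\le4M\,d_{\rm TV}(W_r,\nu)\to0.$$
By the central limit theorem in Hilbert space, $\sqrt B(\bar\xi_b-\mu_r)$ converges in law to $G$ under $W_r$. Every ball about the origin has positive Gaussian measure, and the block is typical with probability tending to one. Hence $W_r^B(E)\ge p>0$ eventually.

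On $E$ we have $\langle g_r,\bar\xi_b\rangle\ge(r-\varepsilon\rho/2)\|g_r\|\ge(1-\varepsilon)r\|g_r\|$. By (6) and Lemma 2.1(2),
$$\Pr(E)\ge p\,e^{-BD+(1-\varepsilon)B\Delta(r)}\ge p\,e^{-BD+(1-\varepsilon)^2B\Delta(\rho)}.$$
The factor $p$ can be absorbed because $B\Delta(\rho)\ge B\rho\,\Delta(1)\to\infty$. ∎

### 2.3 Asymptotics of studentized block tests

**Theorem 2.3.** *Under the assumptions of Section 2.1, let $B\to\infty$ and $m\to\infty$. The studentized $B$-test satisfies*
$$\operatorname{def}_n=(1+o(1))\,n\Delta(\rho),\qquad \rho^2=\frac\tau B+\frac{\kappa M}m .$$

*Proof. Upper bound.* Suppose the test accepts. Write $|\cdot|_1$ and $|\cdot|_2$ for the norms of a vector indexed by blocks, and note that $u\in[0,M]^m$. Since $\sum_b(\eta_b-\bar\eta)^2\le|\eta|_2^2$, equations (1) and (2) give
$$|u|_1\le z_m|u|_2+\frac{m\hat\tau}B+\frac{z_mM\sqrt m}B.\tag{8}$$
We have $|u|_2^2\le M|u|_1$, and $x\le a+b\sqrt x$ implies $x\le2a+b^2$. Therefore
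$$|u|_1\le z_m^2M+\frac{2M(m+z_m\sqrt m)}B.\tag{9}$$
With $s=m\rho^2\ge\kappa M$, this says $|u|_1=O(s)$.

Split $u=u'+u''$, where $u'$ keeps the entries larger than $\theta=s/\sqrt m$. Then $|u''|_2\le\sqrt{\theta|u|_1}=o(s)$. The function $z|v|_2-|v|_1$ is convex on $[0,M]^m$, so it is maximized at a vertex, and its maximum is at most $\kappa M$. Also $(z_m-z)|u'|_2=o(s)$ and $\sqrt m/B=o(s)$. Subtracting $|u'|_1$ from (8) yields
$$|u''|_1\le\kappa M+m\hat\tau/B+o(s).$$
By the triangle and Cauchy–Schwarz inequalities,
$$\|\bar\xi\|\le\frac1m\sum_b\sqrt{u_b}\le\sqrt{\frac{|u''|_1}m}+\frac{|u|_1}{m\sqrt\theta}\le\sqrt{\frac{\hat\tau}B+\frac{\kappa M}m}+o(\rho),$$
uniformly over accepted data.

Acceptance thus always implies $\|\bar\xi\|\le C\rho$. If also $\hat\tau\le(1+\varepsilon)\tau$, it eventually implies $\|\bar\xi\|\le(1+\varepsilon)\rho$. By (5), (7) and Lemma 2.1(2),
$$\beta_n\le e^{-nD}\big(e^{(1+\varepsilon)n\Delta(\rho)}+o(1)\big).$$

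*Lower bound.* Choose an integer $j$ with $z\sqrt j=j+\kappa$. Fix $\varepsilon\in(0,1/3)$ and a small $\gamma>0$. There is a set $F$ of pairs, of positive probability, such that
$$M-\gamma\le\langle\xi,\xi'\rangle\le M$$
for any two of its members. Indeed, take the pairs with $\|\xi\|^2\le M$ whose $\xi$ lies in a small ball about a support point of nearly maximal norm.

Consider the event that all pairs in the first $j$ blocks lie in $F$, and all other blocks are good. Here we use $\Psi=\{\|\xi\|^2\}$ and $\delta=\varepsilon\tau/2$. A good block has
$$u_b-\hat\tau_b/B\le(1-\varepsilon/2)\kappa M/m.$$
On this event, for large $n$, we therefore have
$$\sum_b\eta_b\le(j+\kappa-\varepsilon\kappa/3)M,$$
and in particular $\bar\eta\le C/m$. The first $j$ blocks alone make the right side of (2) at least
$$z\sqrt j\,(M-\gamma-C/m)=(j+\kappa)(M-\gamma-C/m).$$
If $\gamma$ is small enough, the test eventually accepts. By independence and Lemma 2.2,
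$$\operatorname{def}_n\ge(1-3\varepsilon)(n-jB)\Delta(\rho)-O(B).$$
The last term is negligible, since $n\Delta(\rho)\ge n\rho\Delta(1)\ge cB\sqrt m$. Now let $\varepsilon\downarrow0$ in both bounds. ∎

We next ask how much can be gained by changing the block statistic. The answer also covers the cases where $B$ or $m$ stays bounded.

**Theorem 2.4.** *Keep the assumptions of Section 2.1.*

1. *In (2), let $\eta_b$ be any real statistic of block $b$ that is unchanged when the two samples in that block are exchanged. Suppose $\eta_2+\dots+\eta_m\le0$ with probability at least $c_0>0$ under $\nu$. Then*
$$\operatorname{def}_n\ge c\,(B+n/\sqrt B)-C\ \ge\ c\,n^{2/3}-C,$$
*where $c,C$ depend only on $f,R,c_0$. The block MMD meets these conditions with $c_0=1/324$ for all $B,m\ge2$.*
2. *Take $B=\lfloor n^{2/3}\rfloor$ and $m=\lfloor n/B\rfloor$, discard the remaining pairs, and replace each block MMD by $\min(\eta_b,B^{-1/2})$. The studentized test then has asymptotic level at most $\alpha$ under every fixed null. If $\|f\|_*<\infty$, its deficiency is $O(n^{2/3})$.*

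*Proof of 1.* Let $A'=\{\eta_2+\dots+\eta_m\le0\}$. The test accepts on $A'$, whatever the first block is. This is clear if $\eta_1\le0$. Otherwise it follows from
$$\sum_b\eta_b\le\eta_1,\qquad\sum_b(\eta_b-\bar\eta)^2\ge\frac{m-1}m\,\eta_1^2.$$

Let $S_b$ be the sum of $\tilde f$ over block $b$. Exchanging the samples in a block preserves $\nu$ and $A'$, and reverses the sign of $S_b$. Changing measure on blocks $2,\dots,m$ therefore gives
$$e^{\operatorname{def}_n}\ge e^{BD}\,E_\nu\Big[1_{A'}\prod_{b\ge2}\cosh S_b\Big].$$

The mean of $\log\cosh S_b$ is positive for each $B$. By the central limit theorem it is thus at least $c\sqrt B$ for all $B$. Its variance is at most $E_\nu S_b^2\le CB$. For $m$ above a constant $m_0$, Chebyshev's inequality shows that the product exceeds $e^{cm\sqrt B}$ outside an event of probability $c_0/2$, which proves the bound. For $m\le m_0$, it suffices to use $\cosh\ge1$ and $B\ge n/m_0$.

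For the block MMD, we may multiply the $\xi_i$ by independent random signs without changing their law under $\nu$. Given the data, $X=\sum_{b\ge2}\eta_b$ is then a centered polynomial of degree two in the signs. Bonami's inequality [16] states that $EX^4\le81(EX^2)^2$. By Hölder's inequality, $E|X|\ge(EX^2)^{1/2}/9$. On the other hand,
$$E|X|=2EX_-\le2\big(EX^2\cdot P(X<0)\big)^{1/2}.$$
Hence $P(X\le0)\ge1/324$.

*Proof of 2.* Under a null, the test never rejects if $\xi=0$ almost surely. Otherwise $B\eta_b$ is centered, its variance is bounded away from zero, and its fourth moment is bounded by Bonami's inequality. The unclipped $t$-statistic is therefore asymptotically standard normal. The probability that any block is clipped is $O(m/B^2)\to0$.

Now suppose the test accepts, and put
$$v_b=\min(\eta_b,B^{-1/2})+\frac M{B-1}\in[0,CB^{-1/2}].$$
The argument leading to (9) gives $|v|_1=O(B^{-1/2}+m/B)=O(B^{-1/2})$. A clipped block has $v_b\ge B^{-1/2}$, so at most a constant number $K$ of blocks are clipped. An unclipped block has $u_b\le v_b$ by (1). The mean of $\xi$ over the unclipped blocks thus has squared norm at most $|v|_1/(m-K)=O(1/B)$.

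Apply (5) to each possible set of unclipped blocks. This gives
$$\beta_n\le(m+1)^K\exp\{-(m-K)BD+n\Delta(C/\sqrt B)\}.$$
Since $\Delta(r)\le r\|f\|_*$, the deficiency is $O(B+n/\sqrt B)=O(n^{2/3})$. ∎

Clipping only lowers the block statistics, so part 1 applies to the clipped test too. We can now identify the best block size for the original statistic.

**Corollary 2.5.** *Under the assumptions of Section 2.1, run the studentized $B$-test with any block sizes $2\le B_n\le n/2$, discarding leftover pairs. Put*
$$B^*=\sqrt{\frac{\tau n}{\kappa M}},\qquad\rho^*=\Big(\frac{4\tau\kappa M}n\Big)^{1/4}.$$
*Then $\liminf\operatorname{def}_n/(n\Delta(\rho^*))\ge1$, and this ratio tends to one if $B_n/B^*\to1$. When $\|f\|_*<\infty$, it tends to one only in that case, and the optimal deficiency is*
$$(1+o(1))\,\|f\|_*(4\tau\kappa M)^{1/4}n^{3/4}.$$

*Proof.* Discarding pairs adds between $0$ and $BD$ to the deficiency. Along a subsequence with $B$ or $m$ bounded, Theorem 2.4(1) gives $\operatorname{def}_n\ge cn-C$, while $n\Delta(\rho^*)=o(n)$.

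Along a subsequence with $B,m\to\infty$, the added term is negligible and Theorem 2.3 applies, with
$$\Big(\frac\rho{\rho^*}\Big)^2=\frac{1+o(1)}2\Big(\frac{B^*}B+\frac B{B^*}\Big).$$
All claims now follow from Lemma 2.1(2). ∎

### 2.4 Swap tests and optimality among all tests

The term $\kappa M/m$ is the price of estimating the variance from the block statistics. Calibration by swaps removes it.

**Theorem 2.6.** *Under the assumptions of Section 2.1, let $B\to\infty$, with $m\ge1$ either fixed or tending to infinity. The swap $B$-test satisfies*
$$\operatorname{def}_n=(1+o(1))\,n\Delta\big(\sqrt{q_m/n}\big).$$
*In particular, $\operatorname{def}_n/\sqrt{nq_m}\to\|f\|_*\in(0,\infty]$.*

*Proof.* Given the data, $T(\sigma)$ has mean $m\hat\tau$ and variance at most $2mM^2$. By Chebyshev's inequality,
$$-M\sqrt{2m/(1-\alpha)}\le t-m\hat\tau\le M\sqrt{2m/\alpha}.\tag{10}$$

Call the data *regular* if the whole sample is typical, in the case $m\to\infty$, or if every block is typical, in the case of fixed $m$. We claim that for each $\varepsilon>0$, one can choose $\Psi$ and $\delta$ so that regular data eventually satisfy
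$$|t/q_m-1|\le\varepsilon/2.\tag{11}$$
For $m\to\infty$ this follows from (10), with $\Psi=\{\|\xi\|^2\}$.

For fixed $m$, let $(e_j)$ be an orthonormal basis of $H$. If the claim failed, there would be a sequence of data sets violating (11), with $B\to\infty$, in which the block averages of $\|\xi\|^2$ and of every $\langle\xi,e_j\rangle\langle\xi,e_l\rangle$ converge to their means under $\nu$.

Along this sequence, consider $B^{-1/2}\sum\sigma_i\xi_i$ in each block. Its first $L$ coordinates converge in law to those of $G$, by Lindeberg's theorem. The second moment of the remainder tends to $\tau-\sum_{j\le L}E_\nu\langle\xi,e_j\rangle^2$, which is small for large $L$. The sum therefore converges in law to $G$. This forces $t\to q_m$, a contradiction.

Put $\rho^2=q_m/n$, which has order $1/B$. Acceptance implies
$$\|\bar\xi\|^2\le T(\mathbf 1)/n\le t/n.\tag{12}$$
So it always implies $\|\bar\xi\|\le C\rho$, and on regular data it implies $\|\bar\xi\|\le(1+\varepsilon)\rho$. The upper bound follows from (5) and (7).

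Conversely, if every block is good, then the data are regular and $T(\mathbf 1)\le(1-\varepsilon/2)q_m\le t$. Lemma 2.2 gives the lower bound. ∎

When $m\to\infty$, the proof uses only $t=m\hat\tau+O(\sqrt m)$. It therefore also covers the normal threshold computed from the conditional variance of $T(\sigma)$.

We now fix $R$, vary $f$, and write $\operatorname{def}_n(f)$. Competing tests may be randomized, may know $R$, and may learn a kernel or a classifier from the data.

**Theorem 2.7.** *Fix $R$ and a bounded characteristic kernel with $\tau>0$. Consider any sequence of tests whose rejection probability at $P=Q=R$ has limit superior at most $\alpha$.*

1. *We have*
$$\liminf_n\ \sup_{f\in H,\ \|f\|\le1}\frac{\operatorname{def}_n(f)}{\sqrt n}\ \ge\ \sqrt{q_1}.$$
*For the quadratic time swap test, which does not use $R$, this supremum converges to $\sqrt{q_1}$.*
2. *If $\limsup_n\operatorname{def}_n(f)/\sqrt n\le\sqrt{q_1}\|f\|_*$ for every $f\in H$, then $\operatorname{def}_n(f)/\sqrt n\to\sqrt{q_1}\|f\|_*$ for every $f\in H$.*

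*Proof.* Take countably many $f_j\in H$, and real numbers $c_j\ge\limsup\operatorname{def}_n(f_j)/\sqrt n$ along a common subsequence. By (3) and Markov's inequality,
$$\nu\big(A,\ S(f_j)>(c_j+\varepsilon)\sqrt n\big)\le e^{\operatorname{def}_n(f_j)-(c_j+\varepsilon)\sqrt n}\to0.$$
We also have $\liminf\nu(A)\ge1-\alpha$. Apply the central limit theorem to finitely many of the $f_j$, then let $\varepsilon\downarrow0$ and let their number grow. This gives
$$P\big(\langle f_j,G\rangle\le c_j\text{ for all }j\big)\ge1-\alpha.\tag{13}$$

Let the $f_j$ be dense in the unit sphere of $H_0$. If the lower bound in part 1 failed, (13) would give $P(\|G\|\le c)\ge1-\alpha$ for some $c<\sqrt{q_1}$. This is impossible.

For the swap test, (3) and (12) give $e^{\operatorname{def}_n(f)}\le E_\nu e^{\sqrt{nt}}$ whenever $\|f\|\le1$. By (10), $t$ is bounded. By (11) and Hoeffding's inequality, $t\le(1+\varepsilon)q_1$ outside an event of probability $Ce^{-cn}$. Hence the supremum in part 1 is at most $\sqrt{q_1}+o(1)$.

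For part 2, suppose that $\operatorname{def}_n(f_0)/\sqrt n\le c<\sqrt{q_1}\|f_0\|_*$ along a subsequence. Adding $f_0$ to the dense family, (13) gives
$$P\big(\|G\|\le\sqrt{q_1},\ \langle f_0,G\rangle\le c\big)\ge1-\alpha=P(\|G\|\le\sqrt{q_1}).$$
But $\|f_0\|_*$ is the norm of the projection of $f_0$ on $H_0$. The set
$$\{v\in H_0:\|v\|<\sqrt{q_1},\ \langle f_0,v\rangle>c\}$$
is therefore nonempty and open in $H_0$. It has positive Gaussian measure, a contradiction. ∎

### 2.5 Finite sample case

Inequality (5) did not require a characteristic kernel. Combining it with (9), or with (10) and (12), gives bounds that also apply when the kernel changes with $n$.

**Proposition 2.8.** *For every bounded kernel, bounded $f$ and $n=mB$, we have $\operatorname{def}_n\le n\Delta(\rho_0)$, where*
$$\rho_0^2=\frac{z_m^2M}m+\frac{2M}B\Big(1+\frac{z_m}{\sqrt m}\Big)\quad\text{for the studentized test,}$$
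$$\rho_0^2=\frac MB\Big(1+\sqrt{\frac2{\alpha m}}\Big)\quad\text{for the swap test.}$$

This extends the optimality of kernel tests, up to constants, to rough alternatives.

**Theorem 2.9.** *Let $\mathcal F$ be the unit ball of the Hölder space $C^s$ on the $d$-dimensional torus, with $0<s<d/2$. A quadratic time swap test, with a kernel depending on $n,s,d$, satisfies*
$$\sup_{f\in\mathcal F}\operatorname{def}_n(f)\le Cn^{d/(2s+d)}$$
*for every $R$. If $R$ is uniform and $n$ is large, every level $\alpha$ test has $\sup_{f\in\mathcal F}\operatorname{def}_n(f)\ge cn^{d/(2s+d)}$.*

*Proof.* Let $K_j$ be the $L^2$ projection kernel onto trigonometric polynomials of coordinate degree at most $2^j$. Take
$$k=\sum_{j=0}^J2^{-j(s+d/2)}K_j,\qquad2^J\asymp n^{1/(2s+d)}.$$
Then $M\le C2^{J(d/2-s)}$. Jackson's theorem provides polynomials $p_j$ of these degrees with $\|f-p_j\|_\infty\le C2^{-js}$. Writing $p_J$ as a telescoping sum gives
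$$\|p_J\|_H^2\le C\sum_{j\le J}2^{j(s+d/2)}2^{-2js}\le C2^{J(d/2-s)}.$$
Hoeffding's lemma gives $\Lambda(f-p_J)\le\|f-p_J\|_\infty^2$. By Proposition 2.8,
$$\operatorname{def}_n\le C\big(\sqrt n\,2^{J(d/2-s)}+n2^{-2Js}\big)\le Cn^{d/(2s+d)}.$$

For the lower bound, divide the torus into $N=\lceil n^{1/(2s+d)}\rceil^d$ equal cubes. Place in cube $j$ a rescaled copy $\psi_j$ of a fixed smooth bump of mean zero, with height $a\sqrt{N/n}$. For a small constant $a$, every sum $\sum_j\pm\psi_j$ lies in $\mathcal F$. Averaging (3) over the signs gives
$$\sup_{f\in\mathcal F}e^{\operatorname{def}_n(f)}\ge E_\nu\Big[1_A\prod_j\cosh S(\psi_j)\Big].$$

The $S(\psi_j)$ are exchangeable and uncorrelated. They have a fixed positive variance, and their summands tend uniformly to zero. Any two of them therefore converge jointly to independent normals. By Chebyshev's inequality, the fraction with $|S(\psi_j)|>1$ converges in probability to some $p>0$. The right side is thus at least $(1-\alpha-o(1))(\cosh1)^{pN/2}$. ∎

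## 3 Examples

The numbers below are computed from the formulas above. No simulations were run.

### 3.1 Block size

At $\alpha=0.05$ we have $\kappa=z-1\approx0.645$, so
$$B^*\approx1.25\sqrt{\tau n/M}.$$
The alternative enters only through $\tau/M\in(0,1]$.

Put $x=\tau/(\kappa M)$. By Lemma 2.1(2), the deficiency at $B=\sqrt n$ exceeds the optimum asymptotically by a factor of at most $((1+x)/(2\sqrt x))^{1/2}$. This is below $1.06$ whenever $\tau/M\ge1/4$. In that range, the heuristic of [2] is within six percent of optimal.

As a concrete case, take $k(x,x')=xx'$ on $\{\pm1\}$, with $R$ uniform and $f(x)=\theta x$ for $\theta>0$. Then $\tau=2$, $M=4$ and $B^*\approx0.88\sqrt n$. The best studentized $B$-test has deficiency about $2.13\,\theta n^{3/4}$. The quadratic time swap test has deficiency about $2.77\,\theta\sqrt n$, which agrees with the binary case of the formula in [12].

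### 3.2 Kernel selection

By Theorem 2.6, the criterion to minimize for the U-statistic is
$$q_1(k)\,\|f\|_{*,k}^2 .$$
If one bounded characteristic kernel has a strictly smaller value than another, its Type II error is eventually smaller by a factor $e^{c\sqrt n}$ or more. For the swap $B$-test with $m\to\infty$, the criterion is $\tau(k)\|f\|_{*,k}^2$.

The two criteria are comparable. At $\alpha=0.05$, the inequality of Székely and Bakirov [17] states that $q_1/\tau$ is at most the corresponding $\chi^2_1$ quantile, which is below $3.85$. In the other direction, $Ee^{-\lambda\|G\|^2}\le(1+2\lambda\tau)^{-1/2}$ gives
$$P(\|G\|^2\le x\tau)\le(xe^{1-x})^{1/2}\quad\text{for }0<x<1,$$
and hence $q_1\ge0.6\tau$. A kernel that minimizes the block criterion in a family is thus within a factor $2.6$ of the best deficiency for the U-statistic in that family.

These criteria differ from the ratio of $\mathrm{MMD}^2$ to its asymptotic standard deviation under $\mathcal H_A$, which underlies [9, 10]. Suppose $w$ is bounded, is not $R$-a.s. constant, and has $E_Pw=E_Qw$. Adding $\lambda w(x)w(x')$ to the kernel leaves the witness function, and so that ratio, unchanged. Yet $q_1\to\infty$ as $\lambda\to\infty$, while
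$$\|f\|_*\ge\frac{E_Pf-E_Qf}{\mathrm{MMD}}>0.$$
Kernels that the ratio scores equally can therefore have arbitrarily different deficiency constants.

## 4 Discussion

At a fixed alternative with bounded log-likelihood ratio, the deficiency of a $B$-test with growing blocks is governed by a single radius: the largest mean difference that it can overlook at negligible additional cost. Blocking contributes $\tau/B$ to the squared radius, and studentizing contributes $\kappa M/m$. Their balance singles out blocks of order $\sqrt n$.

This optimum belongs to the test that uses the sample variance of the blocks. With a variance computed from swaps, the second term disappears, and the leading deficiency continues to fall as $B$ grows.

The best kernel represents the log-likelihood ratio with a small norm while keeping the null quantile small. This is an oracle criterion, and Theorem 2.7 shows that it cannot be learned for free. If a second kernel beats $k$ at some $f\in H$, no procedure matches the better of the two at every $f\in H$. Equation (3) suggests why: the samples on which a test errs look like draws from the null distribution $R$, which is the same for all these alternatives.

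Our conclusions concern exponentially small errors, and do not conflict with the advantage of large blocks against local alternatives [4, 5]. We have not treated the transition between these regimes, unbounded likelihood ratios, or thresholds estimated from finitely many random swaps. The best constant at order $n^{2/3}$ for studentized block tests also remains open.

## References

[1] A. Gretton, K. Borgwardt, M. Rasch, B. Schölkopf, and A. Smola. A kernel two-sample test. *JMLR*, 13:723–773, 2012.

[2] W. Zaremba, A. Gretton, and M. Blaschko. $B$-tests: Low variance kernel two-sample tests. arXiv:1307.1954, 2013.

[3] A. Gretton, B. Sriperumbudur, D. Sejdinovic, H. Strathmann, S. Balakrishnan, M. Pontil, and K. Fukumizu. Optimal kernel choice for large-scale two-sample tests. *NIPS*, 2012.

[4] A. Ramdas, S. Reddi, B. Póczos, A. Singh, and L. Wasserman. Adaptivity and computation-statistics tradeoffs for kernel and distance based high dimensional two sample testing. arXiv:1508.00655, 2015.

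[5] C. Domingo-Enrich, R. Dwivedi, and L. Mackey. Compress then test: Powerful kernel testing in near-linear time. *AISTATS*, 2023.

[6] A. Schrab, I. Kim, M. Albert, B. Laurent, B. Guedj, and A. Gretton. MMD aggregated two-sample test. *JMLR*, 24, 2023.

[7] I. Choi, S. Pandey, and P. Sarkar. Minimax-optimal kernel two-sample testing in sub-quadratic time. arXiv:2612.05470, 2026.

[8] M. Ermakov. Minimax detection of a signal in a Gaussian white noise. *Theory Probab. Appl.*, 35, 1990.

[9] D. Sutherland, H.-Y. Tung, H. Strathmann, S. De, A. Ramdas, A. Smola, and A. Gretton. Generative models and model criticism via optimized maximum mean discrepancy. *ICLR*, 2017.

[10] F. Liu, W. Xu, J. Lu, G. Zhang, A. Gretton, and D. Sutherland. Learning deep kernels for non-parametric two-sample tests. *ICML*, 2020.

[11] S. Zhu, B. Chen, Z. Chen, and P. Yang. Asymptotically optimal one- and two-sample testing with kernels. *IEEE Trans. Inf. Theory*, 67(4):2074–2092, 2021.

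[12] K. V. Harsha, J. Ravi, and T. Koch. Second-order asymptotics of two-sample tests. arXiv:2601.09196, 2026.

[13] V. Strassen. Asymptotische Abschätzungen in Shannons Informationstheorie. *Trans. Third Prague Conf. Information Theory*, 1962.

[14] B. Logan, C. Mallows, S. Rice, and L. Shepp. Limit distributions of self-normalized sums. *Ann. Probab.*, 1:788–809, 1973.

[15] A. Birnbaum. Characterizations of complete classes of tests of some multiparametric hypotheses, with applications to likelihood ratio tests. *Ann. Math. Statist.*, 26:21–36, 1955.

[16] R. O'Donnell. *Analysis of Boolean Functions*, Chapter 9. Cambridge University Press, 2014.

[17] G. Székely and N. Bakirov. Extremal probabilities for Gaussian quadratic forms. *Probab. Theory Related Fields*, 126:184–202, 2003.
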